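# The VC Dimension of Large Margin Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional Boltzmann machine can predict with its most probable state (the MAP rule) or, following Miao and Rao, with the state of smallest total hinge loss. We show that the two rules have very different capacities. For the fully connected pairwise machine with $D$ binary inputs, $K\ge 11$ output units and $W$ weights, one output of the hinge rule has VC dimension $\Theta(\min\{2^D,WK\})$, while the MAP rule has dimension $O(W\log W)$. The lower bound holds with arbitrarily weak couplings and, separately, at zero hinge loss. Real-valued inputs can raise the MAP rule almost to the same level. We construct sparse pairwise machines, with no shared weights and with separate inputs for each output unit, whose MAP rule has dimension $WK^{1-o(1)}$. This can be $W^{2-o(1)}$, and it is optimal up to the $o(1)$ term. The construction stores data in a locally decodable code over the reals of nearly linear length. These dimensions bound the sample size of every learner when only one output is observed. When all outputs are observed, the same bounds govern uniform convergence of the prediction error.

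## 1 Introduction

Structural support vector machines (SSVMs) [Tsochantaridis *et al.*, 2004] predict a vector of labels by maximizing a linear score. For the features of a Boltzmann machine, this is the *maximum a posteriori* (MAP) rule. The *large margin Boltzmann machine* (LMBM) [Miao and Rao, 2009] keeps the features but changes the rule. It charges one hinge loss to each output unit and predicts the state with the smallest total, which allows training without inference. Miao and Rao bound its error in terms of the hinge loss, the norm of the weights and a threshold $T$, and they conclude that its sample complexity is as low as that of an SSVM. They also allow real-valued inputs, and they ask what hidden variables would add.

How far such guarantees can be extended depends on the VC dimension. Feedforward networks of binary threshold units with $W$ weights have dimension $O(W\log W)$, even on real inputs [Baum and Haussler, 1989], and this order is attained [Maass, 1994]. Larger dimensions are known for networks whose units pass real numbers to one another [Koiran and Sontag, 1997; Bartlett *et al.*, 2019]. A Boltzmann machine has only binary units, but it chooses their values jointly. With $K$ output units, standard counting gives the upper bound $O(WK)$. The largest earlier lower bound we know of is $\Omega(W\log W)$, inherited from threshold networks.

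In this paper, we close this gap for the hinge rule and nearly close it for the MAP rule. Our contributions are the following: (1) For the fully connected pairwise machine with $D$ binary inputs and $K\ge11$, the hinge rule has dimension $\Theta(\min\{2^D,WK\})$. At $D=K$ this is $\Theta(K^3)$, against $O(K^2\log K)$ for the MAP rule. (2) Under the hinge rule, $\Theta(2^{D/3})$ hidden units are necessary and sufficient to compute every Boolean function of $D$ bits. The MAP rule needs $\Omega(\sqrt{2^D/D})$. (3) There are sparse architectures, with separate real inputs for each output unit, whose MAP rule has dimension $WK^{1-o(1)}$. We also show how this dimension grows with the precision of the inputs. (4) We derive limits on extending the LMBM generalization bound to hidden units and to the training error.

## 2 Boltzmann Machines as Classifiers

**Definition 2.1.** An *architecture* has inputs $\mathbf x\in\mathbb R^D$, output units $\mathbf y\in\{-1,1\}^K$, and $W$ distinct features $f_j$, each of the form $y_i$, $y_iy_{i'}$ or $x_dy_i$. A *machine* gives each feature its own real weight $w_j$. Its *score* is $S(\mathbf x,\mathbf y)=\sum_jw_jf_j$, and $\Pr(\mathbf y|\mathbf x)\propto e^{S}$. The *complete* architecture has all $W=K+\binom K2+KD$ features.

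The weight of $y_iy_{i'}$ is the *coupling* $J_{ii'}=J_{i'i}$, and $\|J\|_1=\sum_{i<i'}|J_{ii'}|$. The *field* $h_i$ is the coefficient of $y_i$ in $S$. It is an affine function of the inputs and the other units. The *MAP rule* predicts the state $\hat{\mathbf y}$ that maximizes $S$. The *hinge rule*, Optimization Problem 3.4 of [Miao and Rao, 2009], predicts the state that minimizes

$$L(\mathbf x,\mathbf y)=\sum_{i=1}^K[\gamma-y_ih_i]_+ .$$

We rescale so that $\gamma=1$. Both rules break ties by a fixed order on states. When convenient, we describe a unit $y$ by the bit $(1+y)/2$.

**Definition 2.2.** The *VC dimension* of a rule is that of the functions $\mathbf x\mapsto\hat y_1(\mathbf x)$ as the weights vary. Its *graph dimension* [Natarajan, 1989] is the VC dimension of the functions $(\mathbf x,\mathbf y)\mapsto\mathbf 1(\hat{\mathbf y}(\mathbf x)\ne\mathbf y)$.

The first is the relevant quantity when units $2,\dots,K$ are hidden, and the second when all units are observed. We bound both at once. Say that a set $\mathcal Q$ of inputs is *shattered with defaults* if there are states $\mathbf y^0(\mathbf x)$ with $y^0_1(\mathbf x)=-1$ such that, for every $I\subseteq\mathcal Q$, some machine satisfies

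$$\hat y_1(\mathbf x)=+1\ \text{ on } I,\qquad \hat{\mathbf y}(\mathbf x)=\mathbf y^0(\mathbf x)\ \text{ on }\mathcal Q\setminus I .$$

In that case both dimensions are at least $|\mathcal Q|$.

An input is *$B$-bit* if its coordinates are integers of absolute value at most $2^B$. *Binary* inputs have coordinates $\pm1$, so they are covered by $B=0$.

### 2.1 Relationship to Known Upper Bounds

The upper bounds come from familiar arguments. Part (a) below counts sign patterns, as in [Goldberg and Jerrum, 1995]. Part (b) counts lattice points, in the spirit of the Newton polytope bounds of [Pachter and Sturmfels, 2004; Elizalde and Woods, 2007].

**Lemma 2.3.** *For every architecture:*

*(a) both dimensions of both rules are less than $10WK$ on real inputs;*

*(b) both dimensions of the MAP rule are at most $2W(B+3+\log_2W)$ on $B$-bit inputs.*

*Proof.* If either dimension is at least $N$, then some $N$ inputs receive at least $2^N$ different lists of predictions. Put $t=N/W$.

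(a) We have $L(\mathbf x,\mathbf y)=\max_{U\subseteq[K]}\sum_{i\in U}(1-y_ih_i)$. Under either rule, the prediction on one input is therefore determined by comparisons among at most $4^K$ affine functions of $\mathbf w$. A family of $M\ge W$ affine functions on $\mathbb R^W$ has at most $\sum_{j\le W}2^j\binom Mj\le(2eM/W)^W$ sign patterns, zeros included.

Suppose $t\ge10K$. Taking $M=16^KN$ gives $2^t/t\le2e\cdot16^K$. But $2^t/t\ge2^{10K}/(10K)\ge6.4\cdot16^K$, a contradiction.

(b) Suppose $\mathbf w$ and $\mathbf w'$ predict lists $(\mathbf y_l)$ and $(\mathbf y'_l)$ with $\sum_l\mathbf f(\mathbf x_l,\mathbf y_l)=\sum_l\mathbf f(\mathbf x_l,\mathbf y'_l)$. The inequalities $\mathbf w\cdot\mathbf f(\mathbf x_l,\mathbf y_l)\ge\mathbf w\cdot\mathbf f(\mathbf x_l,\mathbf y'_l)$ add up to an equality, so each is an equality. The same holds for $\mathbf w'$. Hence $\mathbf y_l$ and $\mathbf y'_l$ are maximizers for both machines, and the tie-breaking order forces $\mathbf y_l=\mathbf y'_l$.

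A list is thus determined by its feature sum, which takes at most $(2^{B+2}N)^W$ values. So $t\le B+2+\log_2W+\log_2t$, and $\log_2t\le1+t/2$ gives the result. □

## 3 The Dimension of Large Margin Boltzmann Machines

A unit whose field lies near the corner of its hinge is sensitive to arbitrarily small changes in that field. We use such units to impose linear constraints on the others.

Fix a set $\mathcal Q$ of binary inputs, called *queries*. A *test* is an affine function of $\mathbf x$ that takes nonnegative integer values on $\mathcal Q$. It is *passed* when its value is zero. Examples are the zero function and the Hamming distance between a block of $\mathbf x$ and a fixed word. A *program* consists of:

- $F$ *free bits* $\mathbf u$;
- $A$ *address bits* $\mathbf a$, whose intended values $a_i(\mathbf x)$ indicate whether tests $\sigma_i$ are passed;
- $C$ *constraints*, each given by a test $\tau_c$ and an affine function $\phi_c(\mathbf u,\mathbf a,\mathbf x)$ that is integer-valued on $\{0,1\}^{F+A}\times\mathcal Q$.

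Its *cost* is

$$\Psi(\mathbf x,\mathbf u)=\sum_{c:\,\tau_c(\mathbf x)=0}[\phi_c(\mathbf u,\mathbf a(\mathbf x),\mathbf x)]_+ .$$

**Lemma 3.1.** *Suppose the cost has a unique minimizer $\mathbf u^*(\mathbf x)$ on every query.*

*(a) For every $\eta>0$, some machine with $F+A+C$ output units and $\|J\|_1\le\eta$ has hinge prediction $(\mathbf u^*(\mathbf x),\mathbf a(\mathbf x),\mathbf 1)$ on every query.*

*(b) If the minimum cost is always zero, some machine with $2F+A+C+2$ output units has, on every query, exactly one state of loss zero. Its first $F$ bits are $\mathbf u^*(\mathbf x)$, and every other state has loss at least $1$.*

*Proof.* Take one unit for each free bit and each address bit, and one *sensor* unit $y_c$ for each constraint.

(a) Give sensor $c$ the field

$$h_c=1+\tau_c(\mathbf x)-\epsilon\,\phi_c(\mathbf u,\mathbf a,\mathbf x).$$

This fixes couplings $J_{ic}$ proportional to $\epsilon$, and we use no others. Choose the remaining biases and input weights so that

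$$h_i=\begin{cases}\sum_cJ_{ic}(y_c-1)&\text{for a free unit,}\\ 1-2\sigma_i(\mathbf x)+\sum_cJ_{ic}(y_c-1)&\text{for an address unit.}\end{cases}$$

Call a state *proper* if all sensors equal $+1$ and $\mathbf a=\mathbf a(\mathbf x)$. In a proper state, each free unit has loss $1$ and each address unit has loss $0$. Once $\epsilon\max|\phi_c|\le1$, its total loss is

$$F+\sum_c[\epsilon\phi_c-\tau_c]_+=F+\epsilon\Psi(\mathbf x,\mathbf u).$$

At $\epsilon=0$, every improper state has loss at least $F+2$. There are finitely many states and queries. So for small $\epsilon>0$ the minimizer is proper, its free bits are $\mathbf u^*(\mathbf x)$, and $\|J\|_1\le\eta$.

(b) Let $M\ge\max|\phi_c|$ be an integer. Add two units $y_{\rm and}$ and $y_{\rm guard}$, and set

$$\begin{aligned}
h_c&=3-6(\phi_c-M\tau_c)+2y_{\rm and},\\
h_{\rm and}&=2+2\textstyle\sum_c(y_c-1)+y_{\rm guard},\\
h_{\rm guard}&=1+y_{\rm and}.
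\end{aligned}$$

These fields define symmetric integer couplings. Let $M'$ be an integer larger than $\sum_c|J_{ic}|$ for every free or address unit $i$. Give address unit $i$ the field $M'(1-2\sigma_i)+\sum_cJ_{ic}y_c$. Couple each free unit with weight $M'$ to a new twin unit, and give neither of them a bias or input weights.

All fields are integers, so the loss is an integer. It vanishes exactly when $y_ih_i\ge1$ for every unit. We check this condition unit by unit.

- For the guard, it says $y_{\rm guard}=y_{\rm and}=1$.
- For $y_{\rm and}$, it then says that every sensor equals $+1$.
- For sensor $c$, it then says $\phi_c\le M\tau_c$, that is, $\phi_c\le0$ whenever its test is passed.
- For the remaining units, it says that $\mathbf a=\mathbf a(\mathbf x)$ and that twins agree.

Exactly one state meets all these conditions, and its free bits are $\mathbf u^*(\mathbf x)$. □

Lemma 3.1 lets a machine read $\Omega(K)$ digits out of a single weight.

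**Theorem 3.2.** *For the complete architecture with $D\ge1$ binary inputs and $K\ge11$ output units, both dimensions of the hinge rule are $\Theta(\min\{2^D,WK\})$. Moreover, there is a set $\mathcal Q$ of $\Omega(\min\{2^D,WK\})$ binary inputs such that:*

*(a) for every $\eta>0$, it is shattered with defaults by machines with $\|J\|_1\le\eta$;*

*(b) every function $\mathcal Q\to\{-1,1\}$ equals $\hat y_1$ for a machine whose predictions on $\mathcal Q$ have loss zero, with every other state having loss at least $1$.*

*Proof.* The upper bound follows from Lemma 2.3(a) and the number of inputs. For the graph dimension, note that two examples with the same input and different labels cannot both be predicted correctly.

For the lower bound, let $m=2^k$ with $k\ge0$ and $7m+4\le K$. A query encodes a triple $(i,j,\ell)\in[p]\times[m]\times[m]$. The indices $j$ and $\ell$ are written in binary on $2k$ inputs. There are two cases.

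- If $D\le K$, take the largest $k$ that also satisfies $3k\le D$. Put $p=m$, write $i$ in binary on $k$ further inputs, and let $m$ address bits form the indicator vector $\mathbf a$ of $i$. By maximality, $m>K/18$ or $m^3\ge2^{D-2}$.
- If $D>K$, take the largest $k$, so that $m>K/18$. Put $p=D-2k\ge D/2$, and write the indicator vector $\mathbf a$ of $i$ directly on $p$ inputs. No address units are needed.

Unused inputs are held constant. Since $W\le2K\max\{K,D\}$, in both cases $|\mathcal Q|=pm^2=\Omega(\min\{2^D,WK\})$.

View a Boolean function on $\mathcal Q$ as a table of integers $0\le t_{ij}<2^m$, where digit $\ell$ of $t_{ij}$ is its value at $(i,j,\ell)$. The free bits are $o,z_1,\dots,z_m$, with $o$ as unit $1$. Define the affine functions

$$Z=\sum_{\ell'}2^{\ell'-1}z_{\ell'},\qquad V_{j'}=\sum_{i'}t_{i'j'}a_{i'} .$$

(a) Use the following $3m+2$ constraints.

| Test | Functions $\phi_c$ |
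|---|---|
| $j=j'$, for each $j'$ | $2(Z-V_{j'})$ and $2(V_{j'}-Z-2^m(1-o))$ |
| $\ell=\ell'$, for each $\ell'$ | $2(o-z_{\ell'})$ |
| always passed | $2(Z-2^mo)$ and $1-o$ |

On the query $(i,j,\ell)$, the cost is $1$ if $o=0$ and $Z=0$. It is at least $3$ if $o=0$ and $Z>0$. If $o=1$, it is

$$2|Z-t_{ij}|+2(1-z_\ell).$$

So the unique minimizer is $(o,Z)=(1,t_{ij})$ when digit $\ell$ of $t_{ij}$ is one, and $(0,0)$ otherwise. Lemma 3.1(a) gives a machine with at most $5m+3$ units. In the second case its whole prediction is independent of the table, as a default must be.

(b) Use instead the $4m$ constraints $\pm(Z-V_{j'})$ under the tests $j=j'$, and $\pm(o-z_{\ell'})$ under the tests $\ell=\ell'$. The cost is $|Z-t_{ij}|+|o-z_\ell|$, which has exactly one zero. Lemma 3.1(b) gives a machine with at most $7m+4$ units.

In both parts, spare units receive bias $1$ and no other weights. □

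Each part meets one of the conditions of [Miao and Rao, 2009]. In part (a), the threshold $T=\min_i[1-\sum_{i'}|J_{ii'}|]_+$ of their Remark 4.2 is at least $1-\eta$. In part (b), the loss is zero and the hypothesis of their Theorem 4.1 holds on $\mathcal Q$ for every $T<1$. The two parts cannot be combined.

**Remark 3.3.** If $\sum_{i'}|J_{ii'}|<1$ for all $i$, then every label of a zero-loss state is a linear threshold function of the input. Such machines shatter at most $D+1$ inputs with zero-loss predictions.

*Proof.* Write $h_i=b_i(\mathbf x)+\sum_{i'}J_{ii'}y_{i'}$ with $b_i$ affine. Zero loss gives $y_ib_i(\mathbf x)\ge1-\sum_{i'}|J_{ii'}|>0$. □

The construction also measures the expressive power that hidden units add.

**Corollary 3.4.** *The least $K$ for which the complete architecture computes every Boolean function of $D$ bits as $\hat y_1$ is $\Theta(2^{D/3})$ under the hinge rule. It is $\Omega(\sqrt{2^D/D})$ under the MAP rule.*

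*Proof.* With $k=\lceil D/3\rceil$ and all three indices in binary, the construction in (a) computes every function of $3k$ bits using $5\cdot2^k+3$ units. Surplus inputs can be fixed and absorbed into the biases. For the lower bounds, Lemma 2.3 requires $2^D<10WK$ and $2^D\le2W(3+\log_2W)$ respectively, where $W\le K^2+KD$. □

### 3.1 Relation to other digit extraction arguments

Storing a table in the digits of the weights is the method of [Koiran and Sontag, 1997; Bartlett *et al.*, 1998]. Their networks pass a real remainder from layer to layer. Here binary units guess all the digits together, and two hinges check the guess. By Lemma 2.3(b), the MAP rule cannot extract more than $O(\log W)$ bits per weight on average from binary inputs.

## 4 Real-Valued Inputs and the MAP Rule

The MAP rule can read an integer $t$ by maximizing $2tZ-Z^2$ over $Z=\sum_j2^{j-1}z_j$. For this, digit $z_j$ needs the coefficient $2^jt$. Inputs can supply the factor $2^j$, but $t$ itself must reach every digit. With freely designed features this is no obstacle, and [Daniely and Shalev-Shwartz, 2014] obtain graph dimension of order $W\log|\mathcal Y|$ for a label set $\mathcal Y$. In a Boltzmann machine, an input weight touches only one unit. Storing one copy of $t$ per digit would cancel the gain.

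We therefore encode many integers together, so that each can be recovered from many disjoint sets of weights. This is the property behind locally decodable codes [Katz and Trevisan, 2000]. Codes of high rate and low locality are known over finite fields [Kopparty *et al.*, 2014], but the score adds real numbers. Our code adapts matching vector codes [Yekhanin, 2008; Efremenko, 2012]. It uses lattice points on a sphere, as in [Behrend, 1946; Dvir *et al.*, 2011]. To obtain nearly linear length, we decode along the span of a vector's binary digits instead of along the vector itself.

**Lemma 4.1.** *Let $k\ge4$ be an integer and $s=2^{k^3-k^2}$. There are integers $q\ge2$ and $n\le2^{k^3+O(k^2\log k)}$ and a matrix $E\in[-1,1]^{s\times n}$ with the following property. For each row $i$, there are disjoint sets $R_{i1},\dots,R_{is}$ of $q$ columns each such that, for all $i'$ and $j$,*

$$\sum_{g\in R_{ij}}E_{ig}E_{i'g}=\frac q2\,\mathbf 1(i=i'). \tag{1}$$

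*Proof.* Put $m=k^2$ and $a=2^k$, and choose a prime $P$ with $2ma<P\le4ma$. The nonzero vectors in $\{0,\dots,a-1\}^m$ have at most $m(a-1)^2$ different squared lengths. Hence some length is shared by at least

$$\frac{a^m-1}{m(a-1)^2}\ge\frac{a^{m-2}}m\ge s$$

of them. Choose distinct $\xi_1,\dots,\xi_s$ of this length. Index the columns by $g\in\mathbb F_P^m$, so that $n=P^m$ obeys the stated bound, and let

$$E_{ig}=\cos\big(2\pi\langle\xi_i,g\rangle/P\big).$$

Fix $i$ and write $\xi_i=\sum_{b=0}^{k-1}2^bv_b$ with $v_b\in\{0,1\}^m$. Let $V\subseteq\mathbb F_P^m$ be a subspace of dimension exactly $k$ that contains all the $v_b$. It has $q=P^k$ elements and $P^{m-k}\ge s$ cosets. Take any $s$ cosets as the sets $R_{ij}$.

We claim that if the integer vector $\zeta=\xi_i\pm\xi_{i'}$ is nonzero, then it is not orthogonal to $V$ modulo $P$. Otherwise every $\langle\zeta,v_b\rangle$ would be divisible by $P$. These integers have absolute value at most $2ma<P$, so they would vanish, giving $\langle\zeta,\xi_i\rangle=0$. But $\xi_i$ and $\xi_{i'}$ have equal length, so $\langle\zeta,\xi_i\rangle=\frac12\|\zeta\|^2>0$.

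By the claim, $\cos(2\pi\langle\zeta,g\rangle/P)$ sums to zero over each coset of $V$ whenever $\zeta\neq0$. Now

$$2E_{ig}E_{i'g}=\cos\frac{2\pi\langle\xi_i-\xi_{i'},g\rangle}P+\cos\frac{2\pi\langle\xi_i+\xi_{i'},g\rangle}P .$$

The vector $\xi_i+\xi_{i'}$ is never zero, and $\xi_i-\xi_{i'}$ is zero only for $i=i'$. Summing over a coset gives Equation 1. □

**Theorem 4.2.** *There is a function $\rho(K)=2^{O((\log K)^{2/3}\log\log K)}$ such that the following holds for all sufficiently large $K$ and all integers $\Delta\ge1$. Some architecture has $K$ output units, $\Delta$ separate inputs for each unit, and at most $3K$ couplings, so that $K\Delta\le W\le5K\Delta$. For every integer $B\ge8\log_2K$, its MAP rule shatters with defaults a set of at least*

$$W\min\{B,K\}/\rho(K)$$

*$B$-bit inputs. In particular, both dimensions are $WK^{1-o(1)}$ on real inputs.*

*Proof.* We build a circuit, enforce it by penalties, and then store a table in the input weights.

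*The circuit.* Take $s,n,q$ and $E$ from Lemma 4.1, and note that $sq\le n$. The circuit has three kinds of source bits: digits $z_1,\dots,z_s$ of an integer $Z=\sum_j2^{j-1}z_j$, selectors $e_1,\dots,e_s$, and switch settings. It computes:

1. bits $u_1,\dots,u_n$, obtained by taking $q$ copies of each $z_j$, padding with zeros, and applying the permutation given by the switches;
2. the binary digits $\mathrm{sq}_b$ of $Z^2$;
3. the bit $o=\bigvee_j(e_j\wedge z_j)$ and copies $o_1,\dots,o_s$ of it;
4. an alarm bit, equal to one exactly when $o=0$ and $Z\ne0$.

A fixed network of $O(n\log n)$ switches realizes every permutation of $n$ wires, after padding to a power of two [Waksman, 1968]. Integers with $s$ digits can be multiplied with $O(s\log s\log\log s)$ gates [Schönhage and Strassen, 1971]. So the circuit can be built from $O(n\log^2n)$ sources and two-input NAND gates, with each listed bit at its own gate.

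This size is at most $2^{k^3+c_0k^2\log k}$ for an absolute constant $c_0$. Choose the largest $k$ for which that number is at most $K$. Then $n\le K$ and

$$K/s\le2^{O(k^2\log k)}=2^{O((\log K)^{2/3}\log\log K)}. \tag{2}$$

Use one output unit for each source and each gate, with $o$ as unit $1$. Any remaining units are spare.

*The penalties.* We write the score in terms of bits. Converting to $\pm1$ units gives a score of the form in Definition 2.1, up to a term that depends only on $\mathbf x$.

For a gate with incoming bits $\alpha,\beta$ and outgoing bit $1-\nu$, the polynomial

$$\alpha\beta-2\alpha\nu-2\beta\nu+3\nu$$

is zero when the gate is correct and at least one otherwise [Rosenberg, 1975]. It uses at most three couplings. Let $\mathrm{Pen}$ be the sum of these polynomials, the alarm bit, the spare bits, and a term $-xv$ for each source bit $v$, where $x$ is the first input of that unit. The values $x=1$ and $x=-1$ prescribe $v=1$ and $v=0$, while $x=0$ leaves $v$ free.

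Call a state *valid* if it is a correct evaluation of the circuit, has the prescribed sources, and has its alarm and spare bits zero. When valid states exist, they are exactly the minimizers of the integer $\mathrm{Pen}$.

*The weights.* Put $r=\min\{s,\lfloor B/4\rfloor\}$ and $\Gamma=4n^22^r$. Queries are triples $(i,d,\ell)\in[s]\times[\Delta]\times[r]$. A Boolean function on them is a table of integers $0\le t_{id}<2^r$. Encode the table as

$$c_{gd}=\sum_it_{id}E_{ig},\qquad |c_{gd}|\le n2^r .$$

Let $x_{gd}$ be the $d$th input of unit $u_g$, and $x'_{id}$ the $d$th input of unit $o_i$. The score is

$$S=-M\cdot\mathrm{Pen}+\frac1\Gamma\sum_{g,d}c_{gd}\,x_{gd}\,u_g+\sum_{i,d}\Big(\frac12-t_{id}^2\Big)x'_{id}\,o_i-\sum_{b\ge1}2^{b-1}\mathrm{sq}_b. \tag{3}$$

*The inputs.* For the query $(i,d,\ell)$, prescribe switches that send $z_j$ to the positions $R_{ij}$ for every $j$. Prescribe $e_j=\mathbf 1(j=\ell)$ and $z_j=0$ for $j>r$, leaving $z_1,\dots,z_r$ free. Set $x'_{id}=1$. For $j\le r$ and $g\in R_{ij}$, let $x_{gd}$ be an integer nearest to

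$$\Gamma\,2^{j+1}E_{ig}/q .$$

All other inputs are zero. These inputs do not depend on the table, and their absolute values are at most $\Gamma2^r\le4K^22^{B/2}\le2^B$.

*The prediction.* The evaluation with $Z=0$ is valid and depends only on the query. We take it as the default. Choose $M$ so large that every maximizer on every query is valid.

Write $t=t_{id}$. Without rounding, Equation 1 shows that the second term of Equation 3, on a valid state, equals

$$\sum_{j\le r}z_j\,\frac{2^{j+1}}q\sum_{g\in R_{ij}}E_{ig}c_{gd}=\sum_{j\le r}2^jz_j\,t=2tZ .$$

Rounding changes this by at most $n\cdot n2^r/(2\Gamma)=1/8$.

The valid states other than the default correspond to the integers $Z<2^r$ with $z_\ell=1$, and they all have $o=1$. Up to a common constant and an error of at most $1/8$, the default has score $0$ and such a state has score

$$2tZ+\tfrac12-t^2-Z^2=\tfrac12-(Z-t)^2 .$$

If digit $\ell$ of $t$ is one, then $Z=t$ is valid and beats the default, so $\hat y_1=+1$. Otherwise all these states have $Z\ne t$, and the default is the unique maximizer.

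The queries are therefore shattered with defaults. Their number is

$$s\Delta r\ge\frac1{40}\Big(\frac sK\Big)^2W\min\{B,K\},$$

and Equation 2 gives the claimed bound. For real inputs, take $B=K$ and use Lemma 2.3(a) for the upper bound. □

With $\Delta=1$, the dimension on real inputs is $W^{2-o(1)}$, although every unit is binary and no weight is shared. When $\Delta$ is polynomial in $K$, Lemma 2.3 shows that Theorem 4.2 is optimal up to a factor $O(\rho(K))$ at every precision $B\ge8\log_2K$. The lower bound on the VC dimension also holds for thresholding the marginal $\Pr(y_1=1|\mathbf x)$ at $1/2$, because scaling up the weights concentrates the distribution on the maximizers.

## 5 Empirical Risk Minimization and Sample Complexity

We use three standard facts about a class of VC dimension $v\ge2$, at confidence $0.99$ and error $\varepsilon\le1/8$. On noise-free data, every learner needs $\Omega(v/\varepsilon)$ examples for some target and some distribution supported on a shattered set [Ehrenfeucht *et al.*, 1989]. Some learner always succeeds with $O(v/\varepsilon)$ noise-free examples [Hanneke, 2016]. Finally, on $N$ examples, empirical and true means differ by $O(\sqrt{v/N})$ uniformly over the class [Anthony and Bartlett, 1999].

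**Theorem 5.1.** *Consider the complete architecture on binary inputs, with $K$ sufficiently large and $2^D\ge WK$.*

*(a) Suppose only $y_1$ is observed. Learning the hinge rule from noise-free examples, to error $\varepsilon\le1/8$ with confidence $0.99$, has sample complexity $\Theta(WK/\varepsilon)$. The lower bound holds even if, on the support of the distribution, the target has zero loss and every other state has loss at least $1$. For the MAP rule, $O(W\log W/\varepsilon)$ examples suffice.*

*(b) Suppose all outputs are observed, and let $\eta>0$. There is a distribution, labeled exactly by the hinge rule of a machine with $\|J\|_1\le\eta$, with the following property. For every sample of at most $cWK$ examples, some machine with $\|J\|_1\le\eta$ has no training errors under the hinge rule and has $\Pr(\hat{\mathbf y}\ne\mathbf y)\ge1/2$. Here $c>0$ is absolute. For the MAP rule and any distribution, with probability $0.99$, the training and true errors of all machines differ by $O(\sqrt{W\log W/N})$.*

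*Proof.* Part (a) and the last sentence of (b) follow from the three facts, Theorem 3.2(b) and Lemma 2.3.

For the rest of (b), take $\mathcal Q$ from Theorem 3.2(a). Draw $\mathbf x$ uniformly from $\mathcal Q$ and label it with its default. The machine for $I=\emptyset$ produces these labels. Given a sample of size at most $|\mathcal Q|/2$, let $I$ be the set of unseen queries. The machine for $I$ is correct on the sample and wrong on all of $I$. □

Theorem 5.1 does not contradict Theorem 4.4 of [Miao and Rao, 2009], which controls the hinge loss with all outputs observed. Nor does it say that their training algorithm selects the bad machine in (b). It limits two extensions of their bound. With hidden units, any distribution-free guarantee that does not depend on the size of the weights needs $\Omega(WK)$ examples, even at zero loss. With all units observed, the training error cannot replace the hinge loss in a uniform bound below that sample size, however weak the couplings are required to be. In both cases, the MAP rule needs fewer examples by a factor $\Omega(K/\log W)$.

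## 6 Conclusions and Future Work

We have determined, up to constants, the VC and graph dimensions of fully connected pairwise LMBMs on binary inputs. Given enough inputs, the hinge rule can use order $K$ bits of each weight, while the MAP rule can use only $O(\log W)$. With a separate set of real inputs for each output unit, the MAP rule can use $K^{1-o(1)}$ bits of each weight.

Three questions remain open. Theorem 4.2 does not determine the dimension of the MAP rule in the complete architecture, where all units share the same real inputs. We do not know whether the factor $\rho(K)$ can be removed. Finally, when all outputs are observed, Theorem 5.1(b) concerns uniform convergence only, and a carefully chosen learner for the hinge rule might need fewer examples.

## References

[Anthony and Bartlett, 1999] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

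[Bartlett *et al.*, 1998] P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

[Bartlett *et al.*, 2019] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20, 2019.

[Baum and Haussler, 1989] E. B. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, 1, 1989.

[Behrend, 1946] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32, 1946.

[Daniely and Shalev-Shwartz, 2014] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

[Dvir *et al.*, 2011] Z. Dvir, P. Gopalan, and S. Yekhanin. Matching vector codes. *SIAM Journal on Computing*, 40, 2011.

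[Efremenko, 2012] K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM Journal on Computing*, 41, 2012.

[Ehrenfeucht *et al.*, 1989] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

[Elizalde and Woods, 2007] S. Elizalde and K. Woods. Bounds on the number of inference functions of a graphical model. *Statistica Sinica*, 17, 2007.

[Goldberg and Jerrum, 1995] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[Hanneke, 2016] S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17, 2016.

[Katz and Trevisan, 2000] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *STOC*, 2000.

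[Koiran and Sontag, 1997] P. Koiran and E. D. Sontag. Neural networks with quadratic VC dimension. *Journal of Computer and System Sciences*, 54, 1997.

[Kopparty *et al.*, 2014] S. Kopparty, S. Saraf, and S. Yekhanin. High-rate codes with sublinear-time decoding. *Journal of the ACM*, 61, 2014.

[Maass, 1994] W. Maass. Neural nets with superlinear VC-dimension. *Neural Computation*, 6, 1994.

[Miao and Rao, 2009] X. Miao and R. P. N. Rao. Large margin Boltzmann machines. In *IJCAI*, 2009.

[Natarajan, 1989] B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4, 1989.

[Pachter and Sturmfels, 2004] L. Pachter and B. Sturmfels. Tropical geometry of statistical models. *Proceedings of the National Academy of Sciences*, 101, 2004.

[Rosenberg, 1975] I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle*, 17, 1975.

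[Schönhage and Strassen, 1971] A. Schönhage and V. Strassen. Schnelle Multiplikation großer Zahlen. *Computing*, 7, 1971.

[Tsochantaridis *et al.*, 2004] I. Tsochantaridis, T. Hofmann, T. Joachims, and Y. Altun. Support vector machine learning for interdependent and structured output spaces. In *ICML*, 2004.

[Waksman, 1968] A. Waksman. A permutation network. *Journal of the ACM*, 15, 1968.

[Yekhanin, 2008] S. Yekhanin. Towards 3-query locally decodable codes of subexponential length. *Journal of the ACM*, 55, 2008.
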